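\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\ind}[1]{\boldsymbol{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Breakdown Threshold at $\sqrt d$ Random Cells for Minimum Power Divergence Estimators of Normal Location and Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
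Roy, Sarkar, Ghosh and Basu (2023) conjectured that minimum divergence estimators withstand more contamination when outliers affect only a few coordinates. We study this question for the joint estimation of the mean and covariance of a $d$-variate normal distribution. A fraction of the rows is contaminated, each in $s$ cells. The positions of these cells are uniformly random and independent of the data, and their values are arbitrary. For the minimum power divergence functionals with $-1<\lambda<0$, which include the minimum Hellinger distance functional, there is a threshold at $s\asymp\sqrt d$. If $s=o(\sqrt d)$ and the eigenvalues of the correlation matrix are bounded away from $0$ and $\infty$, the breakdown point tends to $1$. The gap has exact order $s\sqrt{\ln(d/s^2)/d}$, with constant $2/\sqrt\pi$ for independent variables. If $s/\sqrt d\to\infty$, the breakdown point tends to $1/2$ for every covariance matrix. In that regime, the sparse and casewise breakdown points of every affine equivariant functional add up to at most $1+o(1)$. A variant that needs no density estimate keeps the first guarantee, up to constants, with polynomially many observations. By contrast, the density power divergence with fixed $\alpha>0$ has an exponentially small breakdown point already for $s=1$.
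\end{abstract}

\section{Introduction}

Minimum divergence estimation offers a way to combine efficiency at a parametric model with stability under contamination. Its standard examples are the minimum Hellinger distance estimator \citep{beran}, the wider power divergence class \citep{cressie}, and the minimum density power divergence estimator \citep{basu}. All of them belong to the S-divergence family of \citet{ghosh17}, which has two tuning parameters $\alpha$ and $\lambda$.

Their breakdown points have been studied mainly under casewise contamination, where an outlying row of the data matrix is entirely arbitrary. \citet{tamura} obtained the lower bound $1/4$ for the Hellinger estimator of multivariate location and scatter. The value $1/2$ appears, under various conditions, in \citet{simpson}, \citet{park} and \citet{toma}. \citet{roy23} gave dimension-free lower bounds for S-divergences under singularity and integrability assumptions, and \citet{roy26} extended that analysis to a larger family. In their conclusion, \citet{roy23} point out that high-dimensional outliers often occupy only a few coordinates. They expect this restriction to lift the breakdown point above their bounds, and leave the problem open. We ask the stronger question of whether it lifts the breakdown point above its true casewise value.

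The literature on cellwise outliers, surveyed by \citet{hubert}, suggests that it should not. Minimum S-divergence functionals of normal location and scatter are affine equivariant. \citet{alqallaf} showed that the standard affine equivariant estimators, including the minimum covariance determinant and S-estimators, fail once more than half of the rows contain an outlying cell. \citet{rr23} observed that one cell is enough to move a row onto a prescribed hyperplane, which makes the scatter estimate implode. Current cellwise methods, such as those of \citet{rr22} and \citet{ghosh26}, therefore give up affine equivariance.

We find that either view can be right, depending on the number $s$ of contaminated cells in an outlying row. Throughout, the clean data are normal, the positions of the cells are independent of the data, and the outlying values may depend on everything. Implosion counts as breakdown. Our results are the following.
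\begin{enumerate}
\item Let the positions be uniform and $s=o(\sqrt d)$. At well-conditioned correlation matrices, the minimum power divergence functionals with $-1<\lambda<0$ tolerate contamination of almost all rows. We find the exact order of the necessary fraction of clean rows, and its constant for independent variables (Theorem~\ref{thm:main}).
\item If $s/\sqrt d\to\infty$, the gain disappears. It does so for every affine equivariant functional with casewise breakdown point $1/2$ (Theorem~\ref{thm:barrier}), so no functional in this class has a threshold of larger order.
\item The guarantee in the first item holds, up to constants, for an affine equivariant estimator that uses polynomially many observations and no smoothing (Theorem~\ref{thm:sample}). It fails for the S-divergences with $\alpha>0$ and positive exponents (Proposition~\ref{prop:alpha}).
\end{enumerate}

The threshold comes from sparse signal detection. The second moment and thresholding arguments that we adapt are due to \citet{ingster} and \citet{donoho}, and the quantity $s\sqrt{\ln(1+d/s^2)}$ is the minimax rate of \citet{collier} for estimating the sum of a sparse vector. Two further difficulties arise here. The lower bound on the breakdown point must exclude all degenerating normal fits, whatever their means and covariances. The barrier for general functionals needs a pointwise inequality between densities, for which closeness in total variation is not enough.

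Section~\ref{sec:def} fixes the definitions and Section~\ref{sec:theory} states the results. Section~\ref{sec:ex} treats three examples, and Section~\ref{sec:con} describes what remains open. The proofs are in the Appendix.

\section{Preliminary definitions}\label{sec:def}

\subsection{Minimum S-divergence functional}

Let $\Theta$ be the set of pairs $\theta=(\mu,\Gamma)$ with $\mu\in\R^d$ and $\Gamma$ positive definite, and let $f_\theta$ be the density of $N(\mu,\Gamma)$. We identify a density with its measure, so that $f(E)=\int_Ef$. We write $\theta\to\partial\Theta$ if $\theta$ leaves every compact subset of $\Theta$.

For $\alpha\in[0,1]$, put $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$. We always assume $A,B>0$. The minimum S-divergence functional at a density $p$ is the set of minimizers over $\Theta$ of
\begin{equation}\label{eq:obj}
\frac1A\int f_\theta^{1+\alpha}-\frac{1+\alpha}{AB}\int f_\theta^Bp^A .
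\end{equation}
The choice $\lambda=0$ gives the density power divergence. If $\alpha=0$, then $-1<\lambda<0$ and $A+B=1$, and we obtain the minimum power divergence (MPD) functional $T_\lambda$. It maximizes the affinity
\[
J(f_\theta,p)=\int f_\theta^Bp^A\in[0,1].
\]
The Hellinger distance corresponds to $\lambda=-1/2$.

In general, a functional $T$ assigns a subset of $\Theta$ to each density. It is affine equivariant if it commutes with all invertible affine maps of $\R^d$, as $T_\lambda$ does.

\subsection{Sparse contamination}

Let $g$ be the density of $N(\mu_0,\Sigma)$, and let $w$ be a law on the nonempty subsets of $\{1,\dots,d\}$. Take independent $X\sim g$ and $S\sim w$. We denote by $\K_w(g)$ the set of densities of all random vectors $Y$ such that
\[
Y_j=X_j\quad\text{for every }j\notin S .
\]
The values $Y_S=(Y_j)_{j\in S}$ may depend on $X$, on $S$ and on further randomness. Equivalently, $k\in\K_w(g)$ if $k=\sum_Sw(S)k_S$, where the density $k_S$ has the same marginal as $g$ on the coordinates outside $S$. This is the model of \citet{alqallaf} without their requirement that the outlying values be independent of $X$ and $S$.

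If $w$ is uniform on the sets of size $s$, we write $\K_s(g)$. These classes are convex, contain $g$, and increase with $s$. The class $\K_d(g)$ consists of all densities.

\subsection{Breakdown point}

A functional $T$ \emph{resists} the level $\epsilon$ if there is a compact set $\Theta_0\subset\Theta$ such that
\[
\emptyset\ne T\big((1-\epsilon)g+\epsilon k\big)\subset\Theta_0\quad\text{for all }k\in\K_w(g).
\]
The asymptotic breakdown point $\epsilon_w^*(T)$ is the supremum of the resisted levels in $[0,1]$, or $0$ if there are none. This is the boundary-based notion of \citet{roy23}, without truncation at $1/2$. For uniform sets of size $s$ we write $\epsilon^*_s(T)$. Thus $\epsilon_d^*(T)$ is the casewise breakdown point.

\section{Theoretical breakdown point under sparse contamination}\label{sec:theory}

We begin by reducing the problem to one number, which measures how well a contaminated row can imitate a degenerating normal law:
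\[
\beta_w=\limsup_{\theta\to\partial\Theta}\ \sup_{k\in\K_w(g)}J(f_\theta,k)^{1/A}\in[0,1].
\]
We write $\beta_s$ in the uniform case. The reduction follows the usual comparison of affinities \citep{simpson,park}.

\begin{lemma}\label{lem:reduce}
For $-1<\lambda<0$ and every $w$, we have $\epsilon_w^*(T_\lambda)=1/(1+\beta_w)$.
\end{lemma}

In particular, $\epsilon_w^*(T_\lambda)\ge1/2=\epsilon_d^*(T_\lambda)$. Put
\[
r=\frac{s}{\sqrt d},\qquad\text{and for }r<1,\qquad L=\ln\frac d{s^2},\qquad q=\frac2{\sqrt\pi}\,r\sqrt L .
\]
Some of the results need the following assumption, in which $\kappa\ge1$ is fixed.
\begin{itemize}
\item[(C)] The eigenvalues of the correlation matrix of $g$ lie in $[1/\kappa,\kappa]$.
\end{itemize}
The next lemma shows that every normal law near the boundary is concentrated on a set that contaminated rows rarely reach.

\begin{lemma}\label{lem:test}
Assume (C) and let $N\ge1$. There are $r_0,C>0$, depending only on $\kappa$ and $N$, with the following property. If $r\le r_0$, there is a compact $\Theta_0\subset\Theta$ such that each $\theta\notin\Theta_0$ has a set $F$ with
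\[
f_\theta(F^c)\le Cr^{2N}\qquad\text{and}\qquad k(F)\le Cq\quad\text{for all }k\in\K_s(g).
\]
\end{lemma}

This gives one half of the main theorem. The other half comes from explicit contaminations.

\begin{theorem}\label{thm:main}
Fix $-1<\lambda<0$. The following limits are uniform in $d$, $s$ and $g$, subject to the stated conditions.
\begin{enumerate}
\item[(i)] If $r\to0$ and $\Sigma$ is diagonal, then
\[
1-\epsilon_s^*(T_\lambda)=(1+o(1))\,\frac2{\sqrt\pi}\,s\sqrt{\frac{\ln(d/s^2)}{d}} .
\]
\item[(ii)] If $r\to0$, then $1-\epsilon_s^*(T_\lambda)\ge(\sqrt{2/\pi}-o(1))\,q$ for every $\Sigma$. Under (C), also $1-\epsilon_s^*(T_\lambda)\le Cq$ for small $r$, where $C$ depends only on $\kappa$ and $\lambda$.
\item[(iii)] If $r\to\infty$, then $\epsilon_s^*(T_\lambda)\to1/2$ for every $\Sigma$.
\end{enumerate}
In particular, under (C) and as $d\to\infty$, the breakdown point tends to $1$ if and only if $s=o(\sqrt d)$.
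\end{theorem}

\begin{remark}
The formula has a simple interpretation when $g$ is standard normal. Moving rows onto the hyperplane $\sum_jy_j=0$ does not by itself deceive $T_\lambda$, because the rows must also look normal there. The $s$ free cells have to cancel the sum of the clean cells, which has size $\sqrt d$. They stay inconspicuous only up to size $\sqrt{2L}$ each. Hence only rows whose clean sum is at most $s\sqrt{2L}$ in absolute value are useful, and these form a fraction $(1+o(1))q$.
\end{remark}

Part (iii) is a special case of a barrier that does not involve divergences.

\begin{theorem}\label{thm:barrier}
There is a function $c(r)$, with $c(r)\to1$ as $r\to\infty$, such that the following holds for all large $r$ and every normal $g$. There are $k_m\in\K_s(g)$ and normal densities $f_m$, whose smallest covariance eigenvalues tend to $0$, such that
\[
k_m\ge c(r)f_m\quad\text{almost everywhere}.
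\]
Consequently, every affine equivariant functional $T$ satisfies
\[
\epsilon_s^*(T)+\epsilon_d^*(T)\le1/c(r).
\]
\end{theorem}

Above the threshold, the two breakdown points thus add up to at most $1+o(1)$. Below it, and under (C), their sum for the MPD functional is $3/2-o(1)$.

The functional $T_\lambda$ acts on densities, which are hard to estimate in high dimension. Its resistance does not depend on estimating them. Let $P_n$ be the empirical measure of $n$ observations. For a class $\mathcal E$ of sets, let $\widehat T_n$ be the set of maximizers of
\[
\widehat J_n(\theta)=\inf_{E\in\mathcal E}\big\{f_\theta(E)^BP_n(E)^A+f_\theta(E^c)^BP_n(E^c)^A\big\}.
\]
This estimator minimizes the largest power divergence over the partitions $\{E,E^c\}$. It is affine equivariant if $\mathcal E$ is affine invariant.

\begin{theorem}\label{thm:sample}
There is an affine invariant class $\mathcal E$, depending only on $d$, with the following property. Assume (C) and $-1<\lambda<0$, and let $r$ be small and $C$ large in terms of $\kappa$ and $\lambda$. Let the observations be independent with density $(1-\epsilon)g+\epsilon k$, where $k\in\K_s(g)$. If $0<\delta<1$,
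\[
\epsilon\le1-Cq\qquad\text{and}\qquad n\ge C\,\big(d^4+\ln(1/\delta)\big)/q^2,
\]
then, with probability at least $1-\delta$, the set $\widehat T_n$ is nonempty and lies in a compact subset of $\Theta$ that does not depend on $k$, $\epsilon$ or $n$.
\end{theorem}

Finally, the restriction to $\alpha=0$ is necessary.

\begin{proposition}\label{prop:alpha}
Let $T$ be the minimum S-divergence functional with $\alpha>0$ and $A,B>0$. There is $c=c(\alpha,\lambda)>0$ such that $\epsilon_s^*(T)\le(d/s)e^{-cd}$ for all $d$, $s$ and normal $g$.
\end{proposition}

This does not contradict \citet{roy23}, whose integrability assumption excludes implosion when $\alpha>0$.

\section{Examples and illustrations}\label{sec:ex}

\subsection{Independently contaminated cells}

Suppose that each cell is contaminated independently with probability $\eta$. Then $\epsilon=1-(1-\eta)^d$, and $w$ is the law of the set of contaminated cells given that it is nonempty. Let $\eta^*$ be the supremum of the rates $\eta$ that $T_\lambda$ resists.

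\begin{corollary}\label{cor:ficm}
Under (C), for $-1<\lambda<0$ and as $d\to\infty$,
\[
d\,\eta^*=\tfrac12\ln d-\tfrac32\ln\ln d+O(1).
\]
\end{corollary}

For comparison, \citet{alqallaf} prove the upper bound $1-(1/2-\delta)^{1/d}=O(1/d)$ for affine equivariant location functionals that are $\delta$-consistent at infinity, with $\delta<1/2$ fixed. The MPD functional exceeds this value by a factor of order $\ln d$.

\subsection{Contamination of fixed columns}

Suppose that some column belongs to $S$ with probability one. Adding a large constant to it turns $g$ into a distant normal density, so $\beta_w=1$ and $\epsilon_w^*(T_\lambda)=1/2$. Sparsity helps only if the positions vary between rows.

\subsection{Nearly collinear variables}

Let $b=d^{-1/2}(1,\dots,1)\tr$, $\mu_0=0$ and $\Sigma=I-(1-\delta^2)bb\tr$. Add $\sqrt d\,(\sigma Z-b\cdot X)$ to one contaminated cell, where $Z$ is an independent standard normal variable. Then $b\cdot Y=\sigma Z$, and the component of $X$ orthogonal to $b$ receives an independent shift of size $O((\delta+\sigma)\sqrt d)$. So the law of $Y$ is within $O((\delta+\sigma)\sqrt d)$ of $N(0,I-(1-\sigma^2)bb\tr)$ in total variation. Letting $\sigma\to0$ shows that $\epsilon_1^*(T_\lambda)\to1/2$ as $\delta\to0$. Assumption (C) therefore cannot be omitted from the upper bound in Theorem~\ref{thm:main}(ii).

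\section{Conclusion}\label{sec:con}

For power divergences with $-1<\lambda<0$ at well-conditioned normal models, the expectation of \citet{roy23} holds in a strong form when outliers occupy $o(\sqrt d)$ uniformly random cells: a vanishing fraction of clean rows prevents breakdown. When they occupy far more than $\sqrt d$ cells, no affine equivariant functional with casewise breakdown point $1/2$ gains asymptotically from the restriction.

When $s/\sqrt d$ tends to a positive constant, we show only that the breakdown point is at least $1/2$ and bounded away from $1$. We have not found the leading constant for correlated variables, and we do not treat positions that depend on the data. Our results concern breakdown, and say nothing about the size of the bias or the cost of computing $\widehat T_n$.

\begin{thebibliography}{99}\small
\bibitem[Alqallaf et~al.(2009)]{alqallaf} Alqallaf, F., Van Aelst, S., Yohai, V.~J. and Zamar, R.~H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.
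\bibitem[Basu et~al.(1998)]{basu} Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\bibitem[Beran(1977)]{beran} Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5, 445--463.
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Collier et~al.(2017)]{collier} Collier, O., Comminges, L. and Tsybakov, A.~B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.
\bibitem[Cressie and Read(1984)]{cressie} Cressie, N. and Read, T.~R.~C. (1984). Multinomial goodness-of-fit tests. \emph{J. Roy. Statist. Soc. B} 46, 440--464.
\bibitem[Donoho and Jin(2004)]{donoho} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
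\bibitem[Ghosh et~al.(2017)]{ghosh17} Ghosh, A., Harris, I.~R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. \emph{Bernoulli} 23, 2746--2783.
\bibitem[Ghosh et~al.(2026)]{ghosh26} Ghosh, A., Agostinelli, C. and Basu, A. (2026). A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. arXiv:2608.18914.
\bibitem[Goemans and Williamson(1995)]{gw} Goemans, M.~X. and Williamson, D.~P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42, 1115--1145.
\bibitem[Goldberg and Jerrum(1995)]{gj} Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.
\bibitem[Hubert et~al.(2026)]{hubert} Hubert, M., Raymaekers, J. and Rousseeuw, P.~J. (2026). Cellwise outliers. arXiv:2604.14182.
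\bibitem[Ingster(1997)]{ingster} Ingster, Yu.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
\bibitem[Park and Basu(2004)]{park} Park, C. and Basu, A. (2004). Minimum disparity estimation: asymptotic normality and breakdown point results. \emph{Bull. Inform. Cybernet.} 36, 19--33.
\bibitem[Raymaekers and Rousseeuw(2022)]{rr22} Raymaekers, J. and Rousseeuw, P.~J. (2022). The cellwise minimum covariance determinant estimator. arXiv:2207.13493.
\bibitem[Raymaekers and Rousseeuw(2023)]{rr23} Raymaekers, J. and Rousseeuw, P.~J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.
\bibitem[Roy et~al.(2023)]{roy23} Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.
\bibitem[Roy et~al.(2026)]{roy26} Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
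\bibitem[Simpson(1987)]{simpson} Simpson, D.~G. (1987). Minimum Hellinger distance estimation for the analysis of count data. \emph{J. Amer. Statist. Assoc.} 82, 802--807.
\bibitem[Tamura and Boos(1986)]{tamura} Tamura, R.~N. and Boos, D.~D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. \emph{J. Amer. Statist. Assoc.} 81, 223--229.
\bibitem[Toma(2008)]{toma} Toma, A. (2008). Minimum Hellinger distance estimators for multivariate distributions from the Johnson system. \emph{J. Statist. Plann. Inference} 138, 803--816.
\end{thebibliography}

\appendix
\section{Proofs of the results}

We write $|x|$ for the Euclidean norm, $\phi$ for a standard normal density of the appropriate dimension, and $Z$ for a standard normal variable. The map $\psi_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$ acts on vectors coordinatewise. When $\alpha=0$, H\"older's inequality gives
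\begin{equation}\label{eq:holder}
\int_Ef^Bk^A\le f(E)^Bk(E)^A .
\end{equation}
We also use the Gaussian Poincar\'e and concentration inequalities \citep{blm}: if $W$ is normal with covariance at most $MI$ and $h$ is $1$-Lipschitz, then
\[
\Var h(W)\le M\,\E|\nabla h(W)|^2,\qquad P\big(h(W)-\E h(W)\ge x\big)\le e^{-x^2/(2M)}\quad(x\ge0).
\]

Two lemmas underlie our constructions. For a unit vector $b$ and $0<\sigma<1$, let $f_{b,\sigma}$ be the density of $N(0,I-(1-\sigma^2)bb\tr)$.

\begin{lemma}\label{lem:plant}
For each set $S$ of size $s$, let $R_S\ge0$ be a function of $y_S$. Suppose that the image of the measure $R_S(y_S)\phi(y_S)\,dy_S$ under $y_S\mapsto b_S\cdot y_S$ is at most Lebesgue measure. Let $R$ be the average of the $R_S$. Then, for each $\sigma$, some $k\in\K_s(\phi)$ satisfies
\[
k\ge\sqrt{(1-\sigma^2)/(2\pi)}\;R\,f_{b,\sigma}.
\]
\end{lemma}

\begin{proof}
We have $\sqrt{(1-\sigma^2)/(2\pi)}\,f_{b,\sigma}(y)=\phi(y)\omega(b\cdot y)$, where $\omega$ is the density of $N(0,\sigma^2/(1-\sigma^2))$. By hypothesis, $\int R_S(y_S)\phi(y)\omega(b\cdot y)\,dy_S\le\phi(y_{S^c})$. Add the deficit, multiplied by $\phi(y_S)$, to the integrand. This gives a density $k_S$ with marginal $\phi(y_{S^c})$. Now average over $S$.
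\end{proof}

\begin{lemma}\label{lem:transfer}
For every normal $g$, there are a Markov kernel $\Pi$ and a random vector $U$ with standard normal coordinates such that the following hold.
\begin{enumerate}
\item[(a)] $\Pi$ maps $\K_s(\phi)$ into $\K_s(g)$.
\item[(b)] For almost every value of $b=U/|U|$, the kernel maps $f_{b,\sigma}$ to a normal density whose smallest covariance eigenvalue tends to $0$ with $\sigma$.
\end{enumerate}
If $\Sigma$ is diagonal, (b) holds for every unit vector $b$.
\end{lemma}

\begin{proof}
We sample from the solution of a semidefinite program, in the manner of \citet{gw}. Let $D$ maximize $\sum_j\ln D_{jj}$ over positive diagonal matrices with $D\preceq\Sigma$. The maximum is attained and Slater's condition holds. So there is a multiplier $\Lambda\succeq0$ with $\Lambda_{jj}=1/D_{jj}$ and $(\Sigma-D)\Lambda=0$.

Take $U\sim N(0,D^{1/2}\Lambda D^{1/2})$. Let $\Pi$ send $y$ to $\mu_0+D^{1/2}y+W$, with independent $W\sim N(0,\Sigma-D)$. It maps $\phi$ to $g$, and (a) follows because $D$ is diagonal. Almost surely, $u=D^{-1/2}b$ satisfies $(\Sigma-D)u=0$. The linear form $u\cdot y$ then has variance $\sigma^2$ under the image of $f_{b,\sigma}$, which proves (b). If $\Sigma$ is diagonal, then $D=\Sigma$ and every $b$ works.
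\end{proof}

A Markov kernel preserves inequalities between measures and does not decrease $J$. It therefore suffices to construct contaminations at $g=\phi$, for one vector $b$ allowed by Lemma~\ref{lem:transfer}.

\subsection{Proof of Lemma~\ref{lem:reduce}}

If $\theta_m\to\partial\Theta$, the Hellinger affinity of $f_{\theta_m}$ and $g$ tends to $0$. So $E_m=\{f_{\theta_m}\ge g\}$ satisfies $f_{\theta_m}(E_m)\to1$ and $g(E_m)\to0$. Since $g>0$, the mass of $E_m$ tends to $0$ uniformly over any $L^1$-compact family of densities. By \eqref{eq:holder}, $J(f_{\theta_m},p)\to0$ for every fixed density $p$. As $J(f_\theta,p)$ is continuous in $\theta$, the set $T_\lambda(p)$ is never empty.

Suppose that $\epsilon\beta_w<1-\epsilon$, and let $p=(1-\epsilon)g+\epsilon k$. Then $J(g,p)\ge(1-\epsilon)^A$, whereas
\begin{equation}\label{eq:sub}
J(f_\theta,p)\le(1-\epsilon)^AJ(f_\theta,g)+\epsilon^AJ(f_\theta,k).
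\end{equation}
The right side is less than $(1-\epsilon)^A$ outside a compact set that does not depend on $k$. So $\epsilon$ is resisted.

Suppose that $\epsilon\beta_w>1-\epsilon$. Choose $\theta_m\to\partial\Theta$ and $k_m\in\K_w(g)$ with $J(f_{\theta_m},k_m)\to\beta_w^A$. Modify the corresponding $Y$: whenever $Y\notin E_m$, add a large constant to its first contaminated cell. The new density $k'_m$ lies in $\K_w(g)$ and is at least $k_m$ on $E_m$. If the constant is large enough, $k_m'$ gives mass at most $1/m$ to $\{|y|\le m\}\setminus E_m$. By \eqref{eq:holder}, $\liminf J(f_{\theta_m},k'_m)\ge\beta_w^A$, while $J(f_\theta,k_m')\to0$ uniformly on compact sets.

For $p_m=(1-\epsilon)g+\epsilon k_m'$, the affinity at $\theta_m$ is thus at least $(\epsilon\beta_w)^A-o(1)$. By \eqref{eq:sub}, it is at most $(1-\epsilon)^A+o(1)$ on any compact set. So $\epsilon$ is not resisted. \qed

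\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

After shifting and rescaling the coordinates, $X$ has mean zero, unit variances, and covariance between $I/\kappa$ and $\kappa I$. We let $r\to0$, and note that $r=e^{-L/2}$ and $L\le\ln d$. All bounds are uniform in $k\in\K_s(g)$, and $Y$ denotes the vector with density $k$.

For any $c\in\R^d$, sampling without replacement gives $\E\|c_S\|_1\le r|c|$ and $\Var\|c_S\|_1\le(s/d)|c|^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:samp}
P\big(\|c_S\|_1>|c|/(4L)\big)=O(L^2s/d)=O(r).
\end{equation}

Let $f=f_\theta$ with $\theta=(\mu,\Gamma)$ and $\sigma_j^2=\Gamma_{jj}$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Gamma$. Fix orthonormal eigenvectors, and let $u$ be the last one. Call $\theta$ \emph{rejected} if some set $F$ has $f(F^c)=O(e^{-NL})$ and $k(F)=O(r)$. This is stronger than the conclusion of the lemma.

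Put $\tau=2\sqrt L$. If some $|\mu_j|+\sigma_j$ is large enough, the set $\{|y_j|>\tau\}$ rejects $\theta$, since its $k$-mass is at most $s/d+2e^{-2L}$. Outside a suitable compact set, we may therefore assume that $\gamma_d$ is so small that
\[
H=\{y:|u\cdot(y-\mu)|\le r\}\quad\text{satisfies}\quad f(H^c)\le e^{-NL}.
\]

\subsubsection{Step 1: large eigenvalues}

Let $1\le\ell\le L$. Let $V$ be the $d\times\ell$ matrix of the first $\ell$ eigenvectors, with rows $V_j\tr$, so that $\sum_j|V_j|^2=\ell$. Define
\[
E_\ell=\Big\{y:\ |V\tr\psi_\tau(y)|\le3\sqrt{\kappa L},\ \ \sum_j|V_j|^2\ind{|y_j|\ge\tau}\le\tfrac12\Big\}.
\]
We claim that
\begin{equation}\label{eq:eig}
k(E_\ell^c)=O(r),\qquad f(E_\ell)\le\Big(\frac{100\kappa L}{\ell\gamma_\ell}\Big)^{\ell/2}.
\end{equation}

The vector $V\tr\psi_\tau(X)$ is centered, and its expected squared norm is at most $\kappa\ell$ by the Poincar\'e inequality. By concentration, its norm exceeds $2\sqrt{\kappa L}$ with probability at most $r$. Markov's inequality and \eqref{eq:samp} show that, outside an event of probability $O(r)$,
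\[
\sum_j|V_j|^2\ind{|X_j|\ge\tau}\le\frac14,\qquad\sum_{j\in S}|V_j|\le\frac1{4\sqrt L}.
\]
Replacing $X$ by $Y$ then changes $V\tr\psi_\tau$ by at most $1$ and the first sum by at most $1/4$. This proves the first claim.

For the second, write a draw from $f$ as $y_0+V\xi$. Here $\xi$ is independent of $y_0$ and has density at most $(2\pi\gamma_\ell)^{-\ell/2}$. Fix $y_0$. The map $\xi\mapsto V\tr\psi_\tau(y_0+V\xi)$ is Lipschitz and is the gradient of a convex function. Near any $\xi$ with $y=y_0+V\xi\in E_\ell$, its derivative is almost everywhere at least
\[
I-\sum_jV_jV_j\tr\ind{|y_j|\ge\tau}\succeq I/2 .
\]
A convex function is affine between two points with equal gradients, so the map is injective on the set of these $\xi$. By the area formula, this set has volume at most $2^\ell$ times that of a ball of radius $3\sqrt{\kappa L}$. The unit ball has volume at most $(2\pi e/\ell)^{\ell/2}$, and $36e<100$. This proves \eqref{eq:eig}.

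Take $F=E_\ell^c$ with $\ell=1$ and with $\ell=\lfloor L\rfloor$. For a suitable $C_0=C_0(\kappa,N)$, we find that $\theta$ is rejected unless
\begin{equation}\label{eq:spec}
\gamma_1\le M_0:=e^{(2N+1)L}\qquad\text{and}\qquad\gamma_{\lfloor L\rfloor}\le C_0 .
\end{equation}
Assume \eqref{eq:spec} from now on.

\subsubsection{Step 2: the case $M_0>d^{1/3}$}

Here $\ln d=O(L)$. Take $\ell=\lfloor L\rfloor$ and put $\tilde y=(I-VV\tr)(y-\mu)$. Under $f$, the coordinates of $\tilde y$ are centered normal with variances at most $C_0$. For large $C$, the set $F=H\cap\{\|\tilde y\|_\infty\le C\sqrt L\}$ therefore has $f(F^c)=O(e^{-NL})$.

By \eqref{eq:samp}, we may discard probability $O(r)$ and condition on a set $S$ with $\sum_{j\in S}|V_j|\le1/4$ and $\|u_S\|_1\le1/4$. Let $V_S$ consist of the rows of $V$ indexed by $S$, and put
\[
v=u+V(I-V_S\tr V_S)^{-1}V_S\tr u_S .
\]
Let $z$ be $v$ with its entries in $S$ set to zero. Since $V\tr u=0$, we have $V\tr z=0$, $\|v_S\|_1\le2\|u_S\|_1$ and $|z|\ge1/2$. Moreover,
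\[
z\cdot(X-\mu)=z\cdot(Y-\mu)=z\cdot\tilde Y=u\cdot(Y-\mu)-v_S\cdot\tilde Y_S .
\]
So $Y\in F$ forces $|z\cdot(X-\mu)|\le r+2C\sqrt L\|u_S\|_1$. Given $S$, the variable $z\cdot X$ has density at most $\sqrt\kappa$. As $\E\|u_S\|_1\le r$, we get $k(F)=O(r\sqrt L)$, as required.

\subsubsection{Step 3: the marginals}

In this step and the next, assume $\gamma_1\le M$ with $1\le M\le d^{1/3}$. We leave $M$ free for later use. Put $\delta_j=\min\{1,|\mu_j|+|\sigma_j-1|\}$.

Consider the map $(a,\sigma)\mapsto(\E\psi_1(a+\sigma Z),\ \E|\psi_1(a+\sigma Z)|)$ on $\R\times[0,\infty)$. It is continuous, has a nonsingular derivative at $(0,1)$, and takes its value at $(0,1)$ nowhere else. Its second component tends to $1$ at infinity. Hence there are an absolute $c>0$ and functions $\chi_j\in\{\pm\psi_1,\pm|\psi_1|\}$ with $\E_f\chi_j(y_j)-\E_g\chi_j(y_j)\ge c\delta_j$.

The statistic $\chi(y)=\sum_j\delta_j\chi_j(y_j)$ is $|\delta|$-Lipschitz, and $\E_f\chi-\E_g\chi\ge c|\delta|^2$. The set $F=\{\chi\ge\E_f\chi-|\delta|\sqrt{2NML}\}$ has $f(F^c)\le e^{-NL}$. By concentration and \eqref{eq:samp},
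\[
\chi(Y)\le\chi(X)+2\|\delta_S\|_1\le\E_g\chi+|\delta|(\sqrt{\kappa L}+1)
\]
outside an event of probability $O(r)$. So $\theta$ is rejected unless $|\delta|^2\le CML$, which we now assume.

\subsubsection{Step 4: the size of the contaminated cells}

Fix $0<\zeta\le1/4$. Let $t\ge\sqrt L$ and $\rho=\exp\{-t^2/(2(1+2\zeta)^2)\}$. For large $L$,
\begin{equation}\label{eq:tail}
\E\big[(1+|Z|)^2\ind{|Z|>(t-\zeta)/(1+\zeta)}\big]\le\rho .
\end{equation}
Let $G=\{j:\delta_j\le\zeta\}$. Its complement has $O(ML)$ elements, so $P(S\not\subset G)=O(MLs/d)=O(r)$. Define
\[
h(y)=\sum_{j\in G}|u_j|\,(|y_j|-t)_+,\qquad F_t=H\cap\{h\le\E_gh+r\}.
\]
Differentiating along the segment from $(0,1)$ to $(\mu_j,\sigma_j)$ and using \eqref{eq:tail} gives $\E_fh-\E_gh\le\rho\sum_j|u_j|\delta_j\le\rho|\delta|$. The Poincar\'e inequality gives $\Var_fh\le M\rho$. Hence
\begin{equation}\label{eq:fFt}
f(F_t^c)\le4M\rho/r^2+e^{-NL}\qquad\text{if }\rho|\delta|\le r/2 .
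\end{equation}

Now condition on $S\subset G$ with $\|u_S\|_1\le1/(4L)$. Let $h'$ be the part of the sum $h$ over $j\notin S$. Then $\E h'(X)\ge\E_gh-\|u_S\|_1$. The probability that $h'(X)<\E h'(X)-r$ is at most $\Delta$, where
\[
\Delta=\kappa\rho/r^2\ \text{ in general},\qquad\Delta=e^{-r^2/(2\rho)}\ \text{ if }\Sigma=I.
\]
The first bound follows from the inequalities of Poincar\'e and Chebyshev. For the second, the summands are independent and nonnegative, and their second moments add up to at most $\rho$. Apply Chernoff's bound with $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

Outside this event, $Y\in F_t$ implies
\[
\sum_{j\in S}|u_jY_j|\le t\|u_S\|_1+h(Y)-h'(X)\le(t+1)\|u_S\|_1+2r,
\]
and so $|u_{S^c}\cdot X_{S^c}-u\cdot\mu|\le(t+1)\|u_S\|_1+3r$. The density of $u_{S^c}\cdot X_{S^c}$ is at most $(1+o(1))\sqrt{\kappa/(2\pi)}$. Averaging over $S$, and using $t\to\infty$ to absorb the $O(r)$ terms, we obtain
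\begin{equation}\label{eq:kFt}
k(F_t)\le(1+o(1))\sqrt{2\kappa/\pi}\;tr+\Delta .
\end{equation}

It remains to treat $M_0\le d^{1/3}$. Take $M=M_0$, $\zeta=1/4$, and $t=C\sqrt L$ with $\rho\le e^{-(3N+3)L}$. Then \eqref{eq:fFt} and \eqref{eq:kFt} give $f(F_t^c)=O(e^{-NL})$ and $k(F_t)=O(q)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:reduce}, $1-\epsilon_s^*(T_\lambda)=\beta_s/(1+\beta_s)$. Since $q\to0$ as $r\to0$, it is enough to prove (i) and (ii) with $\beta_s$ on the left.

\subsubsection{Step 1: upper bounds on $\beta_s$}

Apply Lemma~\ref{lem:test} with $N=\max\{1,A/B\}$. For $\theta\notin\Theta_0$, inequality \eqref{eq:holder} shows that $F^c$ contributes $O(r^{2A})=o(q^A)$ to $J(f_\theta,k)$, and that $F$ contributes $O(q^A)$. So $\beta_s=O(q)$ under (C).

For diagonal $\Sigma$ we may take $g=\phi$ and $\kappa=1$. We use the notation of Section~\ref{app:test}. A rejected $\theta$ has $J(f,k)=O(r^A)=o(q^A)$. If $\gamma_1>L^2$, then \eqref{eq:holder} and \eqref{eq:eig} give
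\[
J(f,k)\le k(F)^Af(E_1)^B+k(E_1^c)^A+f(F^c)^B=o(q^A).
\]
Otherwise, apply Steps 3 and 4 of Section~\ref{app:test} with $M=L^2$ and $t=(1+3\zeta)\sqrt{2L}$. Then $\rho=r^2e^{-\zeta'L}$ for some $\zeta'>0$ depending only on $\zeta$. Unless $\theta$ is rejected, \eqref{eq:fFt} and \eqref{eq:kFt} give $f(F_t^c)=o(1)$ and $k(F_t)\le(1+3\zeta+o(1))q$. Thus
\[
J(f,k)\le k(F_t)^A+k(F)^Af(F_t^c)^B+f(F^c)^B\le(1+3\zeta+o(1))^Aq^A .
\]
As $\zeta$ is arbitrary, $\beta_s\le(1+o(1))q$.

\subsubsection{Step 2: lower bounds on $\beta_s$}

The vector $U$ of Lemma~\ref{lem:transfer} satisfies $\E(\|U\|_1-\sqrt{2d/\pi}\,|U|)\ge0$. So we may choose $b$ with $\|b\|_1\ge\sqrt{2d/\pi}$. For diagonal $\Sigma$, we choose it with $\|b\|_1=\sqrt d$. It remains to prove, working at $g=\phi$, that
\begin{equation}\label{eq:low}
\liminf_{\sigma\to0}\ \sup_{k\in\K_s(\phi)}J(f_{b,\sigma},k)^{1/A}\ge(1-o(1))\,q\,\|b\|_1/\sqrt d .
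\end{equation}
By changing signs, assume that all $b_j\ge0$.

Fix $0<\zeta<1$ and put $t^2=2(1-\zeta)L$. Let $p_x$ be the density of $N(x,\zeta)$ relative to $N(0,1)$. A Gaussian integral gives
\[
Q:=\max_{|x|\le t}\E\,p_x(Z)^2=\frac{e^{t^2/(2-\zeta)}}{\sqrt{\zeta(2-\zeta)}},\qquad\text{so that }Qr^2\to0 .
\]
Put $n_S=\|b_S\|_1$. Then $\nu:=\E n_S=r\|b\|_1/\sqrt d\asymp r$ and $\E n_S^2\le r^2$. In particular, $\E\,n_S\ind{n_S>\sqrt r}\le r^{3/2}=o(\nu)$. Define
\[
R_S(y_S)=\ind{n_S\le\sqrt r}\;n_S\int_{-t}^t\prod_{j\in S}p_x(y_j)\,dx .
\]
Under the product law with parameter $x$, the sum $b_S\cdot y_S$ is $xn_S$ plus a noise term whose law is free of $x$. Integrating against $n_S\,dx$ gives at most Lebesgue measure. So Lemma~\ref{lem:plant} applies.

If $|b_I|^2\le2r$, the marginal of $f=f_{b,\sigma}$ on the index set $I$ has a density relative to $\phi$ that lies between $1-(b_I\cdot y_I)^2$ and $(1-2r)^{-1/2}$. We use the lower bound with $I=S$, where $(b_S\cdot y_S)^2$ has mean at most $(t^2+1)r=o(1)$ under each product law. This gives
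\[
\E_fR\ge(1-o(1))\,2t\nu .
\]
We use the upper bound with $I=S\cup S'$, where $S'$ is an independent copy of $S$. This gives
\[
\E_fR^2\le(1+o(1))\,4t^2\,\E\big[n_Sn_{S'}Q^{|S\cap S'|}\big]
\le(1+o(1))\,4t^2\Big(\nu^2+r^2\,\E\big[Q^{|S\cap S'|}-1\big]\Big).
\]
Here we used $2n_Sn_{S'}\le n_S^2+n_{S'}^2$, and the fact that $|S\cap S'|$ is independent of each of $S$ and $S'$ separately. Since $P(I\subset S')\le(s/d)^{|I|}$,
\[
\E\,Q^{|S\cap S'|}\le\E\prod_{j\in S}\big(1+Q\ind{j\in S'}\big)\le(1+Qs/d)^s\le e^{Qr^2}=1+o(1).
\]
So $\E_fR^2\le(1+o(1))(2t\nu)^2$. H\"older's inequality now yields, uniformly in $\sigma$,
\[
\E_fR^A\ge\frac{(\E_fR)^{2-A}}{(\E_fR^2)^{1-A}}\ge(1-o(1))(2t\nu)^A .
\]
By Lemma~\ref{lem:plant}, the left side of \eqref{eq:low} is at least $(1-o(1))\,2t\nu/\sqrt{2\pi}$. Letting $\zeta\to0$ proves \eqref{eq:low}, and hence (i) and (ii).

\subsubsection{Step 3: the remaining assertions}

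Part (iii) follows from Theorem~\ref{thm:barrier}, proved next, because $\epsilon_s^*(T_\lambda)\ge\epsilon_d^*(T_\lambda)=1/2$. In the last assertion, sufficiency follows from (ii). For necessity, (ii) gives $r_1\in(0,1)$ such that $1-\epsilon_s^*\ge q/2$ whenever $r\le r_1$. If $r\ge c>0$ along a subsequence, compare $s$ with $\lfloor\min\{c,r_1\}\sqrt d\rfloor$ and use that $\epsilon_s^*$ is nonincreasing in $s$. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

Let $r\to\infty$. Put $\tau=r^{1/8}$ and $\eta=\sqrt{r/d}=(s/d)/\sqrt r$, and fix a small $\zeta>0$.

\subsubsection{Step 1: the direction and the tilt}

Let $e_\tau=\E Z^2\ind{|Z|>\tau}$. The variable $2e_\tau|U|^2-\sum_jU_j^2\ind{|U_j|>\tau}$ has mean $e_\tau d$. Choose a value of $U$ allowed by Lemma~\ref{lem:transfer} at which it is at least its mean. Put $b=U/|U|$ and $a_j=b_j\ind{|U_j|\le\tau}$. Then $|U|^2\ge d/2$, and
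\[
1-2e_\tau\le|a|^2\le1,\qquad\max_j|a_j|\le\tau\sqrt{2/d}.
\]
For $|x|\le\tau$, define
\[
h_j(x,z)=\frac{\exp\{xa_j\psi_\tau(z)\}}{\E\exp\{xa_j\psi_\tau(Z)\}},\qquad p_j(x,z)=1+\frac{h_j(x,z)-1}{\eta}.
\]
The exponents are at most $\tau^3\sqrt{2/d}=o(\eta)$ in absolute value. So $h_j$ and $p_j$ are $1+o(1)$ uniformly, and $p_j(x,\cdot)\phi$ is a probability density. Since $\psi_\tau$ is odd and $1$-Lipschitz, the denominator of $h_j$ is at most $e^{x^2a_j^2/2}$ \citep[Theorem 5.5]{blm}. With $\Psi(y)=\sum_ja_j\psi_\tau(y_j)$, we get
\begin{equation}\label{eq:prod}
\prod_j\big(1-\eta+\eta p_j(x,y_j)\big)=\prod_jh_j(x,y_j)\ge e^{x\Psi(y)-x^2/2}.
\end{equation}

\subsubsection{Step 2: a pointwise lower bound}

Let $I$ contain each index independently with probability $\eta$. If $|I|\le s$, let $S$ be a uniform superset of $I$ of size $s$. Otherwise, let $S$ be a uniform set of size $s$. By symmetry, $S$ is uniform. Call the pair $(I,S)$ \emph{good} if
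\[
I\subset S,\qquad|a_I|^2\ge(1-\zeta)\eta,\qquad|b_I|^2\le\zeta|b_{S\setminus I}|^2 .
\]
The pair is good with probability $1-o(1)$, even if the inclusion probabilities are replaced by any numbers that are uniformly $\eta(1+o(1))$. Indeed, Markov's inequality gives $|I|=o_P(s)$ and $|b_I|^2=o_P(s/d)$. The sum $|a_I|^2$ has mean $\eta(1+o(1))$ and relative variance $O(\tau^2/(\eta d))=o(1)$. Given such an $I$, the sum $|a_{S\setminus I}|^2\le|b_{S\setminus I}|^2$ has mean at least $(1-o(1))s/d$ and relative variance $O(\tau^2/s)=o(1)$.

Define
\[
R_S^0(y_S)=\E\Big[\ind{(I,S)\text{ good}}\int_{-\tau}^{\tau}\prod_{j\in I}p_j(x,y_j)\,dx\ \Big|\ S\Big].
\]
For fixed $x$ and $y$, the weight $\prod_{j\in I}p_j(x,y_j)$ has expectation equal to the left side of \eqref{eq:prod}. Under the reweighted law, the indices are included independently with probabilities $\eta p_j/h_j=\eta(1+o(1))$. Therefore, uniformly in $y\in\R^d$,
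\begin{equation}\label{eq:point}
\E R_S^0(y_S)\ge(1-o(1))\int_{-\tau}^\tau\cosh(x\Psi(y))\,e^{-x^2/2}\,dx\ge(1-o(1))\sqrt{2\pi}.
\end{equation}

\subsubsection{Step 3: the marginal constraint}

Fix a good pair and a value of $x$. Give $y_S$ the density $\phi(y_S)\prod_{j\in I}p_j(x,y_j)$. Then
\[
b_S\cdot y_S=\nu(x)+W+\sqrt v\,Z,\qquad v=|b_{S\setminus I}|^2>0,
\]
where $\nu(x)$ is the mean, and $W$ is the centered sum over $I$, independent of $Z$. Each coordinate has density at most $2\phi$, and so is sub-Gaussian with an absolute constant. Hence $\E e^{\xi W}\le e^{C\zeta v\xi^2/2}$ for all real $\xi$. The density of $b_S\cdot y_S$ at $\nu(x)+z$ is thus
\[
\frac{\E\,e^{-(z-W)^2/(2v)}}{\sqrt{2\pi v}}\le\frac{e^{-z^2/(2v)}\,\E e^{zW/v}}{\sqrt{2\pi v}}\le\frac{e^{-(1-C\zeta)z^2/(2v)}}{\sqrt{2\pi v}} .
\]
Also $\nu(x)=\eta^{-1}\sum_{j\in I}b_j\E[Zh_j(x,Z)]$, so for large $r$,
\[
\nu'(x)=\eta^{-1}\sum_{j\in I}a_j^2\,\Cov_{h_j\phi}\big(z,\psi_\tau(z)\big)=(1+o(1))\,\eta^{-1}|a_I|^2\ge1-2\zeta .
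\]
Integrating the density at any fixed point over $x$ therefore gives at most $1/c_\zeta$, where $c_\zeta=(1-2\zeta)\sqrt{1-C\zeta}$.

So Lemma~\ref{lem:plant} applies to $R_S=c_\zeta R_S^0$. With \eqref{eq:point}, it gives $k\ge(c_\zeta-o(1))\sqrt{1-\sigma^2}\,f_{b,\sigma}$. As $\zeta$ is arbitrary, the first assertion follows on letting $\sigma\to0$ and applying Lemma~\ref{lem:transfer}.

\subsubsection{Step 4: equivariant functionals}

Write $c=c(r)$, where we may assume $0<c<1$. Suppose that $\epsilon\le1$ and $\epsilon c>1-\epsilon_d^*(T)$. The density $p_m=(1-\epsilon)g+\epsilon k_m$ is at least $\epsilon cf_m$. It is therefore a casewise contamination of $f_m$ at the level $1-\epsilon c<\epsilon_d^*(T)$. Since $f_m$ is an affine image of $g$, equivariance shows that every scatter matrix in $T(p_m)$ is at most $C'\Cov(f_m)$, with $C'$ independent of $m$. Its smallest eigenvalue tends to $0$, so $\epsilon$ is not resisted. Hence $\epsilon_s^*(T)\le(1-\epsilon_d^*(T))/c$, which implies the stated bound. \qed

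\subsection{Proof of Theorem~\ref{thm:sample}}

Section~\ref{app:test} uses five types of sets: a coordinate tail, $E_\ell^c$, the sets $F$ of Steps 2 and 3, and $F_t$. Treat all numerical quantities in their definitions as free parameters, pad $V$ with zero columns to size $d\times d$, and let $\mathcal E$ consist of all preimages of these sets under invertible affine maps.

A member of $\mathcal E$ has $O(d^2)$ real parameters, and membership is decided by $O(d^2)$ arithmetic operations and comparisons. By \citet{gj}, the Vapnik--Chervonenkis dimension is at most a constant times the product of these numbers, that is, $O(d^4)$. Put $p=(1-\epsilon)g+\epsilon k$. The uniform deviation bound for such classes \citep{blm} gives, with probability at least $1-\delta$,
\[
\sup_{E\in\mathcal E}|P_n(E)-p(E)|\le C_1\sqrt{(d^4+\ln(1/\delta))/n}\le q .
\]

Note that $p\in\K_s(g)$. On this event, Lemma~\ref{lem:test} with $N=\max\{1,A/B\}$ gives $\widehat J_n(\theta)\le(C_2q)^A$ for $\theta\notin\Theta_0$. For any $E$, one of $E$ and $E^c$ has $g$-mass at least $1/2$, so
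\[
\widehat J_n(\mu_0,\Sigma)\ge2^{-B}\big((1-\epsilon)/2-q\big)^A .
\]
This exceeds $(C_2q)^A$ if $C$ is large. Finally, $\widehat J_n$ is an infimum of continuous functions, so it attains its maximum on $\Theta_0$. \qed

\subsection{Proof of Proposition~\ref{prop:alpha}}

Whenever $1\in S$, replace the first cell by an independent $N(0,\sigma^2)$ variable, and change nothing else. Then $p=(1-\epsilon s/d)g+(\epsilon s/d)k_\sigma$ with $k_\sigma$ normal. Let $f$ have the mean of $k_\sigma$ and $x$ times its covariance. Gaussian integration gives
\[
\frac{\int f^Bk_\sigma^A}{\int f^{1+\alpha}}=\rho(x)^d,\qquad\rho(x)=x^{A/2}\sqrt{\frac{1+\alpha}{Ax+B}} .
\]
We have $\rho(1)=1$ and $\rho'(1)=A\alpha/(2(1+\alpha))>0$, so we can fix $x$ with $\rho=\rho(x)>1$.

Suppose that $(\epsilon s/d)^A\rho^d\ge1$. Then \eqref{eq:obj} at $f$ is at most $-B^{-1}\int f^{1+\alpha}$, which is a negative constant times $\sigma^{-\alpha}$. On a compact subset of $\Theta$, the densities $f_\theta$ are uniformly bounded, so \eqref{eq:obj} is at least $-C\int p^A\ge-C'(1+\sigma^{1-A})$. Since $A-1=\alpha-B<\alpha$, that compact set contains no minimizer for small $\sigma$. Hence $\epsilon_s^*(T)\le(d/s)\rho^{-d/A}$. \qed

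\subsection{Proof of Corollary~\ref{cor:ficm}}

The set of contaminated densities increases with $\eta$, so it suffices to consider $x=\eta d\in[\frac14\ln d,\ln d]$. Put $s_0=\lfloor x/2\rfloor$ and $s_1=\lceil10\ln d\rceil$. For large $d$, we have $w(|S|\ge s_0)\ge1/2$ and $w(|S|>s_1)\le1/d$.

Using a random subset of $S$ of size $s_0$ shows that $\beta_w\ge\beta_{s_0}/2$. Enlarging $S$ at random shows that every member of $\K_w(g)$ is at most a member of $\K_{s_1}(g)$ plus a measure of mass at most $1/d$. So $\beta_w^A\le\beta_{s_1}^A+d^{-A}$. Theorem~\ref{thm:main}(ii) now gives $\beta_w\asymp(\ln d)^{3/2}/\sqrt d$.

By the proof of Lemma~\ref{lem:reduce}, the rate $\eta$ is resisted if $(1-\eta)^d>\epsilon\beta_w$, and is not resisted if $(1-\eta)^d<\epsilon\beta_w$. Since $(1-\eta)^d=e^{-x+o(1)}$ and $\epsilon\to1$, the result follows. \qed

\end{document}
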